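# The Fairness Cost of Adapting to Collisions in Large Random Access Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— Under the IEEE 802.11 Distributed Coordination Function (DCF) the packet counts of greedy stations drift apart like $\sqrt{l}$ over $l$ packets. We determine how much of this drift a better access rule could remove. All stations run the same rule, with arbitrary memory, and learn only from their own acknowledgements. The rule has to reach a target throughput for every population between $n$ and $Rn$, where $n$ is large. Each countdown value has probability $O(1/n)$, and the guarantees must hold from every initial state, up to a per-station offset that does not depend on $n$. We find the infimum of the constants $v$ for which deviations can be kept to $v\sqrt{l}$ in mean square. It has an explicit formula, is positive once $R$ exceeds a threshold, and grows like $\ln R$. The lower bound makes no decoupling assumption. A finite-state rule comes arbitrarily close to it, at all time horizons. Beyond the threshold, accumulating unfairness is therefore a necessary cost of estimating the load from one's own collisions. If stations also use the idle or busy state of the channel, every $v>0$ is attainable for every $R$.

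## I. INTRODUCTION

A centralized scheduler that emulates Generalized Processor Sharing (GPS) [2] keeps the service of two backlogged flows within a constant of each other [3]. Bredel and Fidler [1] examined the DCF as such an emulation and found that its errors add up during a busy period. After $l$ packets a station is off its share by about $v\sqrt{l}$ packets. In their model $v=1$ for exponential and $v=1/\sqrt3$ for uniform countdown values. They trace the accumulation to the fact that the DCF never makes up for earlier deviations.

This raises the question whether the accumulation can be designed away. A station can remember its entire past, and it can repay a lucky countdown by waiting longer the next time. However, it also has to adapt to an unknown number of competitors. A run of collisions may be bad luck, for which it should compensate. It may also signal a larger population, to which it should yield. The station cannot tell the two apart.

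In this paper we determine the exact cost of this conflict in large saturated networks. We consider rules that use only their own acknowledgements, keep their countdowns random, and recover from any initial state at a bounded cost per station. Let $[G_-,G_+]$ be the loads, in attempts per slot, at which the channel delivers the target throughput. We prove that the supremum of the population ratios $R$ that can be served with unfairness $v>0$ is given by

$$\ln R=\int_{G_-}^{G_+}\left[\frac{v}{\sqrt{1-e^{-G}}}+\frac1G-1\right]^+dG .$$

Our contributions are the following. First, we show that no such rule exceeds this range, whatever its memory. For rules with transmission probabilities $O(1/n)$ the bound persists with an arbitrary recovery cost, if the rule has to tolerate a vanishing disturbance of the channel. Second, we construct a rule with two state variables that attains every smaller range. Finally, we show that the trade-off disappears when stations estimate the load by carrier sensing.

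Sect. II describes the model and earlier work, and Sect. III defines the guarantees. We prove the lower bound in Sect. IV and construct the matching rule in Sect. V. Sect. VI treats carrier sensing and Sect. VII concludes.

## II. BACKGROUND AND RELATED WORK

### A. Mode of Operation

A channel is shared by $M$ greedy stations in slots $t=0,1,\dots$ A transmission succeeds if it is the only one in its slot. A busy slot lasts one unit of time and an idle slot lasts $\beta\in(0,1]$. As in Bianchi's model [4], a busy period counts as a single countdown step.

The indicators $A_i(t)$, $S_i(t)$, and $F_i(t)=A_i(t)-S_i(t)$ mark a transmission, a success, and a collision of station $i$. The indicator $I(t)$ marks an idle slot. We write $N_i(t)$ for the number of successes of station $i$ in the first $t$ slots and $T(t)$ for the duration of these slots.

The *history* of a station is the string over $\{\mathtt w,\mathtt s,\mathtt c\}$ that records, for each slot since it was switched on, whether it waited, succeeded, or collided. A *rule* assigns a transmission probability $p(h)$ to each history $h$. All stations use the same rule with independent coins. We only consider histories that the rule can produce if each transmission may have either outcome.

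A device with internal state and private randomness is a rule in this sense, with $p(h)$ its conditional transmission probability given $h$. Starting from given histories amounts to starting from independent random internal states. A bound on expectations that holds for all initial internal states therefore holds for all initial histories.

A *countdown* starts at the empty history and after each transmission. Its value $b\in\{1,2,\dots,\infty\}$ is the number of slots up to and including the next transmission. A rule is *$\delta$-random* if $\mathsf P[b=j]\le\delta$ for every finite $j$, given any history at which a countdown starts. The DCF with minimal contention window $w$ is $1/w$-random. So is every scheme that draws uniformly from windows of size at least $w$, however it chooses them from its history.

We denote the current transmission probabilities by $p_i(t)$. The *load* is $g(t)=\sum_i p_i(t)$, and the collision probability of station $i$ is $\gamma_i(t)=1-\prod_{j\ne i}(1-p_j(t))$. The symbol $\mathsf E_t$ denotes expectation given everything before slot $t$.

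### B. Related Work on Fairness

Short-term fairness of wireless LANs is measured and modeled in [5], [6], [1]. Cho and Jiang [7] relate it to the variability of the per-packet backoff time and show that this time has a truncated power tail. Sun and Dai [8] study the trade-off between throughput and delay for general sequences of windows. The last two works concern rules that restart after each success. They also use the *decoupling assumption*, under which collisions are independent and have a constant probability. Mean field limits support this assumption under additional conditions [9], but it can fail in steady state [10].

The closest idea comes from congestion control. Arun et al. [11] and Agarwal et al. [12] observe that a wide range of rates requires a steep map from the congestion signal to the rate, and that a steep map magnifies errors in the signal. There the size of the error is a given parameter, and the trade-offs in [12] presuppose a steady-state map. In our setting the error is sampling noise that the rule may filter in any way, and no map is assumed. The statistical step of our proof is the Cramér–Rao inequality, used as in the fluctuation–response inequality of Dechant and Sasa [13]. Setting the access probability as a function of a measured success probability, as our rule does, appears e.g. in [14].

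Two families of protocols lie outside our lower bound. The first gives up randomness and settles into a collision-free schedule [15], [16]. The second uses shared information. MACAW copies backoff values between stations [17], Idle Sense counts idle slots [18], and [19], [20] build fair schedulers on carrier sensing. Our results quantify the loss if neither is done.

## III. THROUGHPUT AND FAIRNESS GUARANTEES

**Definition 1 (Achievable range)** *Let $R>1$ and $v\ge0$. A rule serves $[n,Rn]$ with throughput $r$, unfairness $v$, and offset $D$ if*

$$\mathsf E\Big[\sum_{i=1}^M N_i(t)\Big]\ge r\,\mathsf E[T(t)]-Dn, \tag{1}$$

$$\mathsf E\big[(N_i(t)-N_j(t))^2\big]\le v^2\,\mathsf E[N_i(t)+N_j(t)]+D \tag{2}$$

*for all integers $M\in[n,Rn]$, all initial histories, all $t$, and all $i,j$. The pair $(R,v)$ is achievable at throughput $r$ if there are constants $B\ge1$ and $D$ such that for infinitely many $n$ some $B/n$-random rule does so. The rule may depend on $n$ but not on $M$.*

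Condition (2) is a mean square version of Golestani's relative fairness bound [3], which corresponds to $v=0$. Like that bound it applies regardless of the past. In the exponential model of [1] each success goes to a uniformly chosen station, and (2) holds with $v=1$ and $D=0$.

To relate $v$ to Jain's fairness index, let $\bar N$ be the average of the $N_i$ and $l=\mathsf E[\bar N]$. Summing (2) over all pairs gives

$$\frac{\mathsf E[\bar N^2]}{\mathsf E\big[\frac1M\sum_iN_i^2\big]}\ge\frac{l}{l+v^2+D/(2l)} .$$

Thus $v^2$ sets the number of packets needed to reach an index close to one.

If the number of transmissions in a slot is Poisson with mean $G$, the expected number of successes minus $r$ times the expected duration is

$$\phi(G)=e^{-G}\big(G-r(e^G-1+\beta)\big).$$

Throughout we fix $0<r<r_{\max}=\max_G G/(e^G-1+\beta)$. The second factor of $\phi$ is strictly concave. Hence $\phi$ is positive on an interval $(G_-,G_+)$ with $0<G_-<G_+<\infty$ and negative outside its closure. We define

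$$\kappa_v(G)=\frac{v}{\sqrt{1-e^{-G}}}+\frac1G-1,\qquad \Lambda(v)=\int_{G_-}^{G_+}\max\{\kappa_v(G),0\}\,dG. \tag{3}$$

## IV. A LOWER BOUND ON UNFAIRNESS

We first bound how strongly a single station can respond to the load. Then we show that for every rule there are initial states from which the network behaves like a collection of such stations.

### A. A Single Station

**Lemma 1 (Random countdowns)** *Let a station with a $\delta$-random rule start a countdown. Whatever the outcomes of its transmissions, the following holds.*

*(a) The number of its transmissions in the next $k$ slots is stochastically at most the number of fair coin tosses needed for $\lceil2\delta k\rceil$ heads. Its mean is at most $4\delta k+2$.*

*(b) It transmits in any given one of these slots with probability at most $\delta(4\delta k+3)$.*

*(c) The expected sum of $p^2$ over the slots of one countdown is at most $\delta\ln(e/\delta)$.*

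*Proof:* Each countdown exceeds $1/(2\delta)$ with conditional probability at least $1/2$, and fewer than $2\delta k$ such countdowns fit into $k$ slots. This gives (a). Each countdown that is started ends in a given slot with conditional probability at most $\delta$, which gives (b). In the $j$-th slot of a countdown we have $p=\mathsf P[b=j]/\mathsf P[b\ge j]$. The sum in (c) therefore has mean at most

$$\sum_j\mathsf P[b=j]\min\Big\{1,\frac{\delta}{\mathsf P[b\ge j]}\Big\}\le\int_0^1\min\{1,\delta/z\}\,dz=\delta\ln(e/\delta).\qquad\blacksquare$$

A *reference station at load $G$* follows the rule, but each of its transmissions collides independently with probability $\gamma=1-e^{-G}$.

**Lemma 2 (Response requires fluctuation)** *Let $\mu(G)>0$ and $\sigma^2(G)$ be the mean and variance of the number of successes in $t$ slots of a reference station with empty initial history. For $G>0$,*

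$$\Big|\frac{d\ln\mu}{dG}\Big|\le\sqrt{\frac{\sigma^2}{\gamma\mu}} .$$

*Proof:* Consider a history with $N$ successes, $F$ collisions, and $A=N+F$ transmissions. Its probability is $\gamma^F(1-\gamma)^N$ times a factor that does not depend on $G$. The logarithmic derivative in $G$ is $(F-\gamma A)/\gamma$. The variable $F-\gamma A$ is a sum of martingale differences, with total variance $\gamma(1-\gamma)\mathsf E[A]=\gamma\mu$. Hence $\mu'=\mathsf E[(N-\mu)(F-\gamma A)]/\gamma$, and the Cauchy–Schwarz inequality yields $|\mu'|\le\sigma\sqrt{\mu/\gamma}$. ∎

### B. A Start from which the Network Decouples

An arbitrary rule need not have a stationary distribution, so we use a time average. Let $\delta=B/n$ and $H=n^3$. Run a reference station from the empty history for a number of slots that is uniform in $\{0,\dots,H-1\}$, and let $\pi_G$ be the law of its history. Running it for $s$ further slots changes this law by at most $s/H$ in total variation.

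Let $a(G)$ be the mean of $p$ under $\pi_G$. By Lemma 1(a), $a(G)\le5B/n$ for $n\ge2$. If $a(G)>0$ we put

$$x(G)=\frac{G}{n\,a(G)} .$$

The *start at load $G$* consists of $M=\lfloor nx(G)\rfloor$ stations. Stations 1 and 2 have the empty history. The others have independent histories with law $\pi_G$.

**Lemma 3 (Decoupled start)** *Fix $B$, $R$, and an integer $L$, and let $t=Ln$. Consider a $B/n$-random rule and the start at a load $G$ with $x(G)\in[1,R]$. As $n\to\infty$, uniformly over rules and loads:*

*(a) $\mathsf E[\sum_iN_i(t)]-r\,\mathsf E[T(t)]=t\phi(G)+o(n)$.*

*(b) The joint law of stations 1, 2, 3 during $t$ slots is within $o(1)$ in total variation of that of three independent reference stations with the same initial laws.*

*Proof:* Constants may depend on $B,R,L$. Note that $G\le5BR$ and $M\le Rn$. By Lemma 1(a), the number of transmissions of each station has bounded moments of every fixed order. Define

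$$Y(s)=|g(s)-G|,\qquad Q(s)=\sum_ip_i(s)^2,\qquad\varepsilon(s)=\min\{1,Y(s)+Q(s)\}.$$

From $|\prod_j(1-p_j)-\prod_je^{-p_j}|\le\sum_jp_j^2$ and $g\le G+Y$ we obtain

$$|\gamma_i-\gamma|\le\varepsilon+p_i,\qquad\sum_ip_i|\gamma_i-\gamma|\le g\varepsilon+Q\le C(Y+Q). \tag{4}$$

*Step 1: individual probabilities are small on average.* We claim that

$$\sum_{s<t}\mathsf E[p_i(s)^2]=O\Big(\frac{\ln n}{n}\Big)\quad\text{for each }i,\qquad\text{so that}\qquad\sum_{s<t}\mathsf E[Q(s)]=O(\ln n). \tag{5}$$

Lemma 1(a),(c) gives this bound for the countdowns that start within the $t$ slots. It remains to treat a station $i\ge3$ up to and including its first transmission. During this time it evolves like a reference station. By Lemma 1 the mean of $p^2$ under $\pi_G$ is at most $H^{-1}(4\delta H+3)\,\delta\ln(e/\delta)=O(n^{-2}\ln n)$. After $s<t$ slots the mean has changed by at most $L/n^2$. Summation over $s$ proves (5).

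*Step 2: the load stays close to $G$.* Fix a slot $k<t$. For $s\le k$ let $f_s(h)$ be the probability that a reference station with history $h$ at the beginning of slot $s$ transmits in slot $k$. In particular $f_k=p$. For the actual history $h=h_i(s)$ and $s<k$ put

$$d_i=f_{s+1}(h\mathtt s)-f_{s+1}(h\mathtt c),\qquad c_i=(1-\gamma)f_{s+1}(h\mathtt s)+\gamma f_{s+1}(h\mathtt c)-f_{s+1}(h\mathtt w).$$

Lemma 1(b) gives $|d_i|\le C/n$. Checking the three possible outcomes shows that

$$f_{s+1}(h_i(s+1))-f_s(h_i(s))=(A_i-p_i)c_i+\big(S_i-(1-\gamma)A_i\big)d_i .$$

We sum over $s<k$ and write $p_i(k)=m_i+U_i+V_i$, where $m_i=\mathsf E[f_0(h_i(0))]$ and

$$U_i=f_0(h_i(0))-m_i+\sum_{s<k}(A_i-p_i)c_i,\qquad V_i=\sum_{s<k}\big(S_i-(1-\gamma)A_i\big)d_i .$$

We have $m_1,m_2=O(1/n)$ and $m_i=a(G)+O(n^{-2})$ for $i\ge3$. Thus $\sum_im_i=G+O(1/n)$.

The $U_i$ are centered. They are pairwise uncorrelated, because the initial histories are independent and the decisions within a slot are conditionally independent. Since $|V_i|$ is at most $C/n$ times the number of transmissions of station $i$, the identity $U_i=p_i(k)-m_i-V_i$ gives $\mathsf E[U_i^2]\le3\mathsf E[p_i(k)^2]+C/n^2$. Therefore

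$$\mathsf E\Big|\sum_iU_i\Big|\le\sqrt{3\mathsf E[Q(k)]}+Cn^{-1/2}.$$

Now consider the contribution of slot $s$ to $\sum_iV_i$. At most one $S_i$ is nonzero and the $A_i$ are conditionally independent. The conditional variance is thus at most $C(1+g(s))/n^2$. As $\sum_{s<t}\mathsf E[g(s)]=O(n)$, the martingale part of $\sum_iV_i$ has second moment $O(1/n)$. The conditional mean is $\sum_ip_i(\gamma-\gamma_i)d_i$, which by (4) is at most $C(Y(s)+Q(s))/n$ in modulus. Together with (5) we find

$$\mathsf E[Y(k)]\le\sqrt{3\mathsf E[Q(k)]}+Cn^{-1/2}+\frac Cn\sum_{s<k}\mathsf E[Y(s)].$$

We apply Gronwall's inequality to the partial sums, followed by the Cauchy–Schwarz inequality and (5). The result is

$$\sum_{s<t}\mathsf E[Y(s)]=O(\sqrt{n\ln n}). \tag{6}$$

*Step 3: conclusion.* By the estimates in (4), the conditional probabilities of a success and of an idle slot are within $C(Y+Q)$ of $Ge^{-G}$ and $e^{-G}$. So (a) follows from (5) and (6).

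For (b), couple the three stations with three reference stations, using the same decisions as long as the histories agree. Let $P=p_1+p_2+p_3$. Two or more of them transmit with probability at most $P^2$. If exactly one transmits, its collision probability is within $\varepsilon+P$ of $\gamma$. The coupling therefore breaks with probability at most

$$\sum_{s<t}\mathsf E[P\varepsilon+2P^2]\le\Big(\sum_{s<t}\mathsf E[P^2]\Big)^{1/2}\Big(\sum_{s<t}\mathsf E[\varepsilon]\Big)^{1/2}+2\sum_{s<t}\mathsf E[P^2].$$

By (5) and (6) this is $O(n^{-1/4}\ln n)$. ∎

### C. The Converse

**Theorem 1 (Converse)** *If $(R,v)$ is achievable in the sense of Def. 1, then $\ln R\le\Lambda(v)$.*

*Proof:* Take a rule from Def. 1 for a large $n$. Its first countdown is at most $H$ with positive probability. Otherwise (1), applied to empty histories and $H$ slots, would read $0\ge r\beta H-Dn$. Hence $a(G)>0$ for all $G\ge0$.

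Since $a$ is a polynomial in $\gamma$, the function $x$ is continuous. Moreover $x(0)=0$ and $x(G)\ge G/(5B)$. There is thus an interval $[G',G'']\subset(0,5BR]$ with

$$x(G')=1,\qquad x(G'')=R,\qquad 1\le x\le R\ \text{ on }[G',G''].$$

Fix $L$, let $t=Ln$, and apply (1) and (2) to the start at any load $G\in[G',G'']$. Lemma 3(a) and (1) give $\phi(G)\ge-D/L-o(1)$. For any $\zeta\in(0,G_-/2)$ it follows that

$$[G',G'']\subset[G_--\zeta,\;G_++\zeta] \tag{7}$$

if $L$ is large and $n$ is large given $L$.

For fixed $L$ the packet counts have bounded fourth moments. By Lemma 3(b), inequality (2) therefore holds up to $o(1)$ for independent reference stations. Stations 1 and 2 yield

$$2\sigma^2\le2v^2\mu+D+o(1). \tag{8}$$

Stations 1 and 3 yield, with Jensen's inequality,

$$(\mu-\mu_3)^2\le v^2(\mu+\mu_3)+D+o(1),\qquad\mu_3=e^{-G}\,t\,\big(a(G)+O(t/H)\big). \tag{9}$$

Here $\mu_3$ is the mean count of a reference station started from $\pi_G$.

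In the rest of the proof the constants do not depend on $L$. We have $\mu\le4BL+2$, and $\mu_3\ge cL$ for some $c>0$ by (7). So (9) and (8) imply

$$\mu(G)=\big(1+O(L^{-1/2})\big)\frac{L\,Ge^{-G}}{x(G)},\qquad\frac{\sigma^2(G)}{\mu(G)}\le v^2+O(1/L),$$

uniformly on $[G',G'']$. With Lemma 2 we conclude that

$$\ln R=\Big[\ln G-G-\ln\mu(G)\Big]_{G'}^{G''}+O(L^{-1/2})\le\int_{G'}^{G''}\kappa_v(G)\,dG+O(L^{-1/2}).$$

We use (7), let $L\to\infty$, and then let $\zeta\to0$. ∎

### D. Arbitrary Offsets

Th. 1 uses that $D$ does not grow with $n$. A rule might try to leave the decoupled regime slowly, for example by building up an oscillation of the load that all stations can read. We show that a vanishing disturbance prevents this.

A *levelling disturbance* knows the current transmission probabilities. It turns some successes into failures, and some failures into successes, so that given the past every transmission fails with one and the same fixed probability. It favors no station.

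**Theorem 2 (Arbitrary offsets)** *Let $\ln R>\Lambda(v)$ and $B\ge1$. There is a constant $C$ such that the following holds for all large $n$, every rule with $p\le B/n$, and every $D$, which may depend on $n$. For some $M\in[n,Rn]$, some $t$, and some random initial histories, (1) or (2) fails under a levelling disturbance that alters on average at most $Cn^{-1/2}$ outcomes per slot.*

*Proof:* Suppose not. Take an integer $L\ge n(D+1)$, let $t=Ln$, and redefine $H=n^2t$. Construct $[G',G'']$ as before and use the start at a load $G$ in this interval. If $\gamma_i<\gamma$, turn a success of station $i$ into a failure with probability $(\gamma-\gamma_i)/(1-\gamma_i)$. If $\gamma_i>\gamma$, turn a failure into a success with probability $(\gamma_i-\gamma)/\gamma_i$. Each history then has exactly the transition probabilities of a reference station, given the past of the whole network.

Next we bound correlations, in the manner of Witsenhausen [21]. Let $m=\min\{\gamma,1-\gamma\}$, so that $m\ge cG$. For $i\neq j$ let $\varphi_i,\varphi_j$ be functions of the outcomes of stations $i,j$ in one slot, shifted so that they vanish at $\mathtt w$. Given the past,

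$$|\mathsf{Cov}(\varphi_i,\varphi_j)|\le2p_ip_j\|\varphi_i\|_\infty\|\varphi_j\|_\infty,\qquad\mathsf{Var}(\varphi_i)\ge\tfrac12\,p_i\,m\,\|\varphi_i\|_\infty^2 .$$

Their conditional correlation is thus at most $4B/(nm)$ in modulus. Now take two variables that are determined by the histories of $i$ and $j$, respectively. The increments of their Doob martingales are functions of the kind just considered, and their initial values are independent. By the Cauchy–Schwarz inequality their correlation is at most $\min\{1,C/(nG)\}$ in modulus.

For $i\ge3$ we have $\mathsf E[p_i(s)]=a(G)+O(n^{-2})$ and $\mathsf{Var}(p_i(s))\le(B/n)\mathsf E[p_i(s)]$. Hence

$$\mathsf{Var}\Big(\sum_{i\ge3}p_i(s)\Big)\le\frac Cn\Big(G+\frac1n\Big)\Big(1+\min\Big\{n,\frac1G\Big\}\Big)=O(1/n).$$

It follows that $\mathsf E|g(s)-G|=O(n^{-1/2})$ for all $s<t$, with a constant that does not depend on $L$. Also $Q=O(1/n)$. By (4), the expected number of altered outcomes per slot is $O(n^{-1/2})$.

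Inequality (1) now gives $\phi(G)\ge-O(n^{-1/2})$ and thus (7). Inequality (8) holds with a factor $1-O(1/n)$ on its left side, and (9) holds as stated. Since $D/L\le1/n$ and $L\ge n$, the remainder of the proof of Th. 1 yields $\ln R\le\Lambda(v)+o(1)$. This is a contradiction. ∎

## V. A RULE THAT APPROACHES THE BOUND

Equality in Lemma 2 requires that the deviation of the packet count be proportional to $F-\gamma A$. An optimal station must therefore respond to its surplus of collisions and cancel all other randomness. We use one state variable for each task.

### A. Construction

Let $v_0>0$ satisfy $\ln R<\Lambda(v_0)$. The function $\kappa_{v_0}$ is decreasing. We can thus choose $[G',G'']\subset(G_-,G_+)$ on which it is positive and has integral $\ln R$. Let $\gamma',\gamma''$ be the corresponding collision probabilities and let $\hat G(y)=-\ln(1-y)$.

Choose a smooth cutoff $\chi:[0,1]\to[0,1]$ that equals one on $[\gamma',\gamma'']$ and is supported in a compact subset of $(0,1)$ on which $\kappa_{v_0}(\hat G)>0$. Define the smooth positive function $\alpha$ on $[0,1]$ by

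$$\alpha(\gamma')=G',\qquad(1-y)\frac{\alpha'(y)}{\alpha(y)}=\chi(y)\Big(1-\frac{v_0}{\sqrt y}\Big). \tag{10}$$

Then $d\ln(\hat G/\alpha)/d\hat G=\chi\,\kappa_{v_0}(\hat G)+(1-\chi)/\hat G>0$. So $\hat G/\alpha$ increases from $0$ to $\infty$, and it equals $1$ at $\gamma'$ and $R$ at $\gamma''$.

For $x=M/n\in[1,R]$ let $\gamma\in[\gamma',\gamma'']$ solve $x\alpha(\gamma)=\hat G(\gamma)$, and put $G=\hat G(\gamma)$. Let $\psi(y)=1-e^{-x\alpha(y)}$. The difference $\psi(y)-y$ has the sign of $\gamma-y$, and $\psi'(\gamma)=1-G\kappa_{v_0}(G)<1$. By compactness there are constants $0<c\le C$ with

$$c\le\frac{\psi(y)-y}{\gamma-y}\le C\qquad\text{for all }x\in[1,R]\text{ and }y\in[0,1]\setminus\{\gamma\}. \tag{11}$$

The rule has a resolution $J$ and a small gain $\eta$, where $J$ and $1/\eta$ are integers. We put $\eta_n=\eta/n$ and assume $n\ge\eta^{-2}$. The state of a station is a point $X=(y,u)\in[0,1]\times[-1,1]$ on the grid of mesh $\eta/J$. In each slot the station does the following.

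1. It transmits with probability $p=\alpha(y)e^{-u}/n$.
2. It updates its state by
$$y\leftarrow y+\eta_n\frac{F-yA}{p},\qquad u\leftarrow u+\eta_n\Big[(1-u^2)\Big(\frac Ap-1\Big)-u\Big]. \tag{12}$$
3. It rounds each coordinate independently and without bias to a neighboring grid point.
4. It dithers. Each coordinate that is not at an end of its interval independently moves one grid step up or down, with probability $1/(2n)$ each.

The variable $y$ is a moving average of the collisions. The variable $u$ records the surplus of attempts and repays it. Dithering serves only to simplify Lemma 5.

For small $\eta$ we have $\eta_n/p\le1/4$, and the state stays in its rectangle. Indeed, the new $y$ is a convex combination of $y$ and $F$, and the factor $1-u^2$ keeps each outward move of $u$ below half its distance to the boundary. The rule is $B/n$-random with $B=\max\{1,e\max\alpha\}$. Its number of states does not depend on $n$.

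From now on, constants $c,C$ may depend on $\alpha$ and $J$, but not on $\eta$, $n$, $M$, or the initial state. Constants $C_\eta$ may also depend on $\eta$. We write $\Delta$ for the increment in one slot. The construction gives

$$\mathsf E_t[\Delta y_i]=\eta_n\big(1-e^{-g}-y_i+O(1/n)\big),\qquad\mathsf E_t[\Delta u_i]=-\eta_nu_i. \tag{13}$$

Call a station *active* in a slot if it transmits or changes its state. Given the past, for $i\neq j$,

$$|\Delta X_i|\le C\eta,\qquad\mathsf P[i\text{ active}]\le C/n,\qquad\mathsf P[i\text{ and }j\text{ active}]\le C/n^2. \tag{14}$$

### B. Convergence and Mixing

By symmetry it suffices to study stations 1 and 2. Their distance from equilibrium is measured by the bounded variable

$$\rho=|g-G|+\sum_{i=1,2}\big(|y_i-\gamma|+|u_i|\big).$$

**Lemma 4 (Convergence)** *There is a time $t_0\le C(n/\eta)\ln(1/\eta)$ such that $\mathsf E[\rho(t)^4]\le C\eta^2$ for all $t\ge t_0$ and all initial states.*

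*Proof:* Martingale differences $\xi_s$ satisfy the Burkholder–Rosenthal inequality [22]

$$\mathsf E\Big|\sum_s\xi_s\Big|^4\le C\,\mathsf E\Big[\Big(\sum_s\mathsf E_s|\xi_s|^2\Big)^2\Big]+C\sum_s\mathsf E|\xi_s|^4 .$$

We apply it to $e_i(t)=\sum_{s<t}(1-\eta_n)^{t-1-s}(\Delta X_i(s)-\mathsf E_s[\Delta X_i(s)])$. By (14) it gives $\mathsf E|e_i(t)|^4\le C\eta^2$.

Define a common average by $\Gamma(0)=\gamma$ and $\Delta\Gamma=\eta_n(1-e^{-g}-\Gamma)$. By (13), the vector $(y_i-\Gamma,u_i)$ equals $(1-\eta_n)^t$ times its initial value plus $e_i(t)+O(1/n)$. Its $L^4$ norm is thus at most $C(\sqrt\eta+e^{-\eta_nt})$. As $g=n^{-1}\sum_i\alpha(y_i)e^{-u_i}$, the same bound holds for $g-x\alpha(\Gamma)$. From (11),

$$|\Gamma(t+1)-\gamma|\le(1-c\eta_n)|\Gamma(t)-\gamma|+\eta_n|g(t)-x\alpha(\Gamma(t))| .$$

Iteration gives $\|\Gamma(t)-\gamma\|_4\le C(\sqrt\eta+e^{-c\eta_nt})$ with a smaller $c$. The claim follows. ∎

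Lemma 4 alone would permit a small bias between two stations to persist, which would violate (2) for large $t$. We exclude this by showing that their states coincide frequently.

**Lemma 5 (Meeting time)** *Let $\tau$ be the first time at which $X_1=X_2$. For small $\eta$ and all initial states, $\mathsf P[\tau>k]\le2\exp(-\eta^{1.6}k/n)$.*

*Proof:* Let $Z=(X_1-X_2)/\eta$. We have

$$\mathsf E_t[\Delta Z]=-\eta_nZ+O(n^{-2}),\qquad n\,\mathsf E_t[\Delta Z\,\Delta Z^{\top}]=\Sigma+O(\rho+1/n). \tag{15}$$

Here the matrix $\Sigma$ does not depend on the state, and its eigenvalues lie in $[2/J^2,C]$. The first relation is (13). For the second, the cross terms of the two stations are negligible by (14). The contribution of steps 2 and 3 at station $i$ is, up to $O(1/n)$, a Lipschitz function of $(y_i,u_i,\gamma_i)$ that does not involve $\eta$. This is because unbiased rounding replaces a square by its piecewise linear interpolation. Step 4 adds $J^{-2}$ times the identity per station, except at the boundary, where $\rho\ge c$. We obtain $\Sigma$ by evaluating at $(\gamma,0,\gamma)$.

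Put $z=\Sigma^{-1/2}Z$ and $\omega(z)=\min\{1,|z|^{-1/2}\}$. The jumps of $z$ are bounded and occur with probability $O(1/n)$. In the plane, the Laplacian of $|z|^{-1/2}$ is $\frac14|z|^{-5/2}$. For $|z|\ge z_0$, with $z_0$ a sufficiently large constant, Taylor's formula and (15) give

$$n\,\mathsf E_t[\Delta\omega]\ge\frac\eta2\,\omega+|z|^{-5/2}\Big(\frac18-C\rho-\frac C{|z|}\Big)-\frac Cn\ge\frac\eta2\,\omega-C(\rho^4+\eta^2). \tag{16}$$

The last step uses $n\ge\eta^{-2}$ and the fact that the bracket is negative only if $\rho$ exceeds a positive constant.

Let $\nu$ be the first time $t\ge t_0$ with $|z|<z_0$, and let $t_1=t_0+\lceil4(n/\eta)\ln(1/\eta)\rceil$. Consider the process $(1+\eta_n/2)^{-(t-t_0)}\omega(z(t))$, stopped at $\nu$. At time $t_0$ it is at least $c\sqrt\eta$, since $|z|\le C/\eta$. By (16) and Lemma 4, its mean decreases by at most $C\eta\ln(1/\eta)$ until $t_1$. At time $t_1$ it is at most $\mathbf 1\{\nu\le t_1\}+\eta$. Hence $\mathsf P[\nu\le t_1]\ge c\sqrt\eta$ for small $\eta$.

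At time $\nu$ the two states are at most $C$ grid steps apart. In each coordinate in which they differ, at least one of them is interior and can be dithered onto the other. In each slot the pair makes a prescribed dither step, and no other change, with probability at least $c/n$. It stays unchanged with probability at least $1-C/n$. So the states meet within $n$ further slots with probability at least $c$.

We have shown that $\mathsf P[\tau\le t_1+n]\ge c\sqrt\eta$ from every state, where $t_1+n\le C(n/\eta)\ln(1/\eta)$. The Markov property completes the proof. ∎

### C. The Exact Trade-off

**Theorem 3 (Achievability)** *Let $v>0$ and $\ln R<\Lambda(v)$. There are $v_0$, $J$, $\eta$, and $D$ such that for all large $n$ the rule of Sect. V-A serves $[n,Rn]$ with throughput $r$, unfairness $v$, and offset $D$.*

*Proof:* Since $\Lambda$ is continuous we can choose $v_0\in(0,v)$ with $\ln R<\Lambda(v_0)$.

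In each slot, the conditional mean of the successes minus $r$ times the duration is $\phi(G)+O(\rho+1/n)$. The function $\phi$ has a positive minimum on $[G',G'']$. By Lemma 4, all slots from $t_0$ on contribute a positive mean if $\eta$ is small. The earlier slots lose at most $t_0\le C_\eta n$ in total. This proves (1).

For (2), let $q=1-\gamma$ and $\lambda=\alpha'(\gamma)/\alpha(\gamma)$. We correct the difference of the packet counts by a term of size at most $C/\eta$:

$$W=N_1-N_2+\frac{q\,\alpha(\gamma)}{\eta}\big[\lambda(y_1-y_2)-(u_1-u_2)\big].$$

*The drift of $W$.* We have $\mathsf E_t[S_1-S_2]=(p_1-p_2)\prod_{j\ge3}(1-p_j)$. The product equals $q+O(\rho+1/n)$, and

$$n(p_1-p_2)=\alpha(\gamma)\big[\lambda(y_1-y_2)-(u_1-u_2)\big]+O(\rho^2).$$

By (13) the terms of first order cancel. Thus $\xi(t)=n\,\mathsf E_t[\Delta W]$ satisfies $|\xi|\le C(\rho^2+1/n)$, and $\mathsf E[\xi(s)^2]\le C\eta^2$ for $s\ge t_0$.

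The variable $\xi$ is a function of the network state that changes sign when $X_1$ and $X_2$ are swapped. Once $X_1=X_2$, the law of the future is invariant under this swap, so all later values of $\xi$ have conditional mean zero. With Lemma 5 we obtain, for $s\ge t_0$,

$$\big|\mathsf E[\xi(s)\xi(s+k)]\big|\le C\min\big\{\eta^2,\exp(-\eta^{1.6}k/n)\big\}.$$

We use the first bound for $k\le n\eta^{-1.7}$ and the second for larger $k$. For small $\eta$ this gives

$$\mathsf E\Big[\Big(\frac1n\sum_{s<t}\xi(s)\Big)^2\Big]\le C\eta^{0.3}\,\frac tn+C_\eta. \tag{17}$$

*The martingale part of $W$.* Write $\Delta W=w_1-w_2$ with $w_i=S_i+q\alpha(\gamma)(\lambda\Delta y_i-\Delta u_i)/\eta$. If station $i$ transmits, then (12) and (10) give

$$w_i=S_i-q+q\lambda(F_i-\gamma)+O(\rho+1/J)=-\frac{v_0}{\sqrt\gamma}(F_i-\gamma)+O(\rho+1/J). \tag{18}$$

If it waits, then $w_i=O(1/J)$, and $w_i\ne0$ has probability $O(J/n)$. For $n\ge J$ the constants in these estimates do not depend on $J$. The product $w_1w_2$ has conditional mean $O(n^{-2})$ by (14). Hence

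$$n\,\mathsf E_t[(\Delta W)^2]\le2q\alpha(\gamma)v_0^2+C_0/J+C(\rho+1/n),$$

where $C_0$ does not depend on $J$. By Lemma 4, the martingale part of $W(t)-W(0)$ has second moment at most

$$\big(2q\alpha(\gamma)v_0^2+C_0/J+C\sqrt\eta\big)\frac tn+C_\eta. \tag{19}$$

Lemma 4 also gives $\mathsf E[N_1(t)+N_2(t)]\ge(2q\alpha(\gamma)-C\sqrt\eta)\,t/n-C_\eta$, where $q\alpha(\gamma)$ is bounded away from zero.

The difference $N_1-N_2$ is the sum of the martingale in (19), the drift in (17), and a term of size at most $C/\eta$. We combine them using $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$, with $\epsilon>0$ such that $(1+\epsilon)v_0^2<v^2$. Choosing first $J$ large and then $\eta$ small yields (2) for all $t$, with an offset that does not depend on $n$. ∎

**Corollary 1 (Exact trade-off)** *Under Def. 1, the infimum of the unfairness achievable for a ratio $R$ is $v^*=\inf\{v\ge0:\Lambda(v)\ge\ln R\}$. If $G_+\le1$ or $v^*\ge1$, then*

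$$v^*=\frac{\max\{\ln(R/R_0),0\}}{\theta(G_+)-\theta(G_-)},\qquad R_0=\frac{G_+e^{-G_+}}{G_-e^{-G_-}},\qquad\theta(G)=2\operatorname{artanh}\sqrt{1-e^{-G}}.$$

*Proof:* The function $\Lambda$ is continuous, and strictly increasing where it is positive. The first claim thus follows from Th. 1 and Th. 3. If $G_+\le1$ or $v\ge1$, then $\kappa_v\ge0$ on $[G_-,G_+]$. Integration with $\theta'(G)=(1-e^{-G})^{-1/2}$ gives the formula. ∎

Cor. 1 has three consequences. First, a bounded error in the sense of GPS emulation is impossible once $\ln R>\Lambda(0)$. The $\sqrt l$ growth found in [1] for the DCF can then be avoided by no rule of Def. 1. Second, the least variance per packet grows like $(\ln R)^2$. Third, the last bit of throughput is expensive. For $r=r_{\max}-\epsilon$ the interval $[G_-,G_+]$ has length of order $\sqrt\epsilon$. For fixed $R$ and small $\epsilon$, the least variance is therefore of order $(\ln R)^2/\epsilon$.

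As an example take IEEE 802.11g with 9 µs slots and the packet duration of 0.32 ms used in [1]. Then $\beta\approx0.028$ and $r_{\max}\approx0.80$. For $r=0.75$ we find $G_-\approx0.099$ and $G_+\approx0.465$, and the limiting range is about $3.25\,e^{0.78v}$. The fairness of uniform countdowns can be kept over a ratio of about 5, and that of exponential countdowns over a ratio of about 7. A ratio of 100 requires $v^2\approx19$, that is, 19 times the variance of the exponential model. These figures are limits for large $n$.

## VI. LOAD ESTIMATION FROM CARRIER SENSING

Lemma 2 rests on the fact that a station obtains only one sample of the load per transmission. We now let the history also record whether each slot was idle. That carrier sensing can improve fairness is known [18]–[20]. The next result shows, with everything else in the model unchanged, that it removes the trade-off.

**Theorem 4 (Carrier sensing)** *If rules may depend on the indicators $I(t)$, then $(R,v)$ is achievable for every $R>1$, every $v>0$, and every $0<r<r_{\max}$.*

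*Proof:* Choose any $v_0$ with $\ln R<\Lambda(v_0)$, which is possible since $\Lambda$ is unbounded. Use the rule of Sect. V-A with (12) replaced by

$$y\leftarrow y+\eta_n(1-I-y),\qquad u\leftarrow u+\eta_n\Big[\frac{1-u^2}{\max\{1-y,\,1-\gamma''\}}\Big(\frac Sp-\frac I{1-p}\Big)-u\Big].$$

For small $\eta$ the state again stays in its rectangle. Both $S_i/p_i$ and $I/(1-p_i)$ have conditional mean $1-\gamma_i$, so (13) holds. A waiting station has an increment of order $\eta/n$ before rounding, and the roundings are independent given the outcome of the slot. So (14) holds, and (15) follows as before. The proofs of Lemmas 4 and 5, of (1), and of (17) therefore apply without change.

The only difference is in (18). When station $i$ transmits, we now have $\Delta y_i/\eta=O(1/J)$ and $q\alpha(\gamma)\Delta u_i/\eta=S_i+O(\rho+1/J)$. Hence $w_i=O(\rho+1/J)$, and the term with $v_0^2$ disappears from (19). Choosing $J$ large and then $\eta$ small gives (2) for the prescribed $v$. ∎

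## VII. CONCLUSIONS

We determined the trade-off between throughput, fairness, and the range of populations in large saturated networks. It applies to rules that keep their countdowns random, learn from their own acknowledgements, and recover from any state at a bounded cost per station. Memory can cancel the randomness of the countdowns. It cannot cancel the randomness of the collisions, because these also carry the information about the load. The remaining unfairness grows like $\ln R$, and carrier sensing makes it arbitrarily small.

Two questions remain open. Our rule approaches the optimum by adapting slowly, so its offset is large, and we do not know the best $v$ for a prescribed offset. We also do not know whether, on a perfectly undisturbed channel, a $B/n$-random rule can beat the bound with an offset that grows with $n$.
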